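# PROBLEM-INDEPENDENT ERROR BOUNDS FOR LINE DECOMPOSITION IN A RANDOM DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of line decomposition approximates the union of the efficient sets of all lines with a given direction. We ask how well $N$ of these lines determine the union when the $p$ objectives are only known to be continuous and strictly convex on the unit cube in $\mathbb R^n$, $n\ge2$. For a uniformly random direction, with error measured by expected volume, we prove that the optimal worst-case error has order $N^{-1/n}$ for every fixed $p\ge2$, and order $N^{-2/(3n-2)}$ when $p$ is unrestricted. Both rates are attained by random lines and an enclosure that never discards an efficient point. The lower bounds cover adaptive and randomized methods. In the same sense, the $m^n$ grid lines of the existing algorithm attain the optimal order $1/m$ for fixed $p\ge2$, once their solutions are suitably interpolated.

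**Keywords.** Decision-space decomposition; Efficient set; Macbeath region; Minimax error.

**2020 Mathematics Subject Classification.** 90C29, 90C25, 52A22.

## 1. INTRODUCTION

A multiobjective optimization problem (MOP) with strictly convex objectives is easy to solve on a line, where its efficient set is the segment spanned by the individual minimizers. Soriano, Mitkovski, and Wiecek [1, 2] build a decomposition method on this fact. For a direction $d$, let $U(d)$ be the union of the efficient segments of all lines parallel to $d$. The efficient set is the intersection of the sets $U(d)$. The algorithm in [2] uses finitely many directions and, for each of them, searches the lines through a grid of $m^n$ points.

The error caused by omitting the other lines is studied in [2, Theorem 4.1]. For smooth objectives it is $O(1/m)$ in the Hausdorff distance. The proof uses positive definite Hessians and a sensitivity theorem from [3], and the constant depends on the problem. Related results also use information beyond convexity or measure a different error. The solution bounds in [4] rely on a quadratic underestimate of the objective, and the interpolation of optimizers in [5] is controlled in objective value. In the related problem of predicting a consumer's optimal choices, convexity alone gives no distribution-free guarantee [6].

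This leads to the following question. *Can the number of lines be chosen before the problem is known, and if so, how many are needed?* No prescribed lines suffice for a prescribed direction (Example 5.1). The Hausdorff bound of [2] cannot be made uniform even by averaging over directions (Example 5.2). We show that the answer changes when the direction is random and the error is measured by volume.

Let $e_{n,p}(N)$ be the smallest worst-case expected volume error with which $U(d)$ can be recovered from the objectives on $N$ lines parallel to a uniformly random $d$. The worst case is taken over all $p$-tuples of continuous strictly convex functions on the unit cube. For $n,p\ge2$ we prove

$$c\,N^{-1/n}\le e_{n,p}(N)\le 104\,n\,(p/N)^{1/n}, \tag{1.1}$$

$$c\,N^{-2/(3n-2)}\le \sup_{p}e_{n,p}(N)\le C\,N^{-2/(3n-2)}, \tag{1.2}$$

where $c,C>0$ depend only on $n$. Accuracy $\varepsilon$ therefore takes on the order of $\varepsilon^{-n}$ lines for a fixed number of objectives, and $\varepsilon^{-(3n-2)/2}$ lines for arbitrarily many. The exponents agree only in the plane. We also prove that the line searches already performed in [2] yield an expected volume error of at most $Cp/m$.

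Several ideas come from convex geometry. Ewald, Larman, and Rogers [7] showed that almost no direction is parallel to a segment in the boundary of a convex body. From their work we take the idea of counting directions by the volume of small caps and Macbeath regions. We also use a boundary estimate of Bárány and Larman [8], and their approach to lattice-free caps through the flatness theorem [9]. Lemma 4.2 is an analogue, for nested sublevel sets, of a rolling-ball estimate for one convex body due to Schütt and Werner [10].

Section 2 fixes the setting and states the results we quote. Two reconstructions of $U(d)$ are defined in Section 3 and analyzed in Section 4. Section 5 contains the examples and lower bounds, and Section 6 concludes.

## 2. PRELIMINARIES

Throughout, $n\ge2$ and $X=[-\frac12,\frac12]^n$. Other hypercubes reduce to this one by scaling. We write $\|\cdot\|$ for the Euclidean norm and $\sigma$ for the uniform probability measure on $\mathbb S^{n-1}$. The symbol $|\cdot|$ denotes volume, taken in dimension $n-1$ for subsets of a hyperplane. Positive constants $c,C$ depend only on $n$ and may change from line to line.

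2.1. **Line decomposition.** Let $\mathscr F_p$ be the class of maps $f=(f_1,\dots,f_p)$ whose components are continuous and strictly convex on $X$. For $A\subseteq X$, the efficient set $\mathscr E(A)$ consists of the points $z\in A$ for which no $y\in A$ satisfies $f(y)\leqq f(z)$ and $f(y)\ne f(z)$. Here $\leqq$ is the componentwise order.

For a unit vector $d$, let $\operatorname{proj}_d$ be the orthogonal projection onto $d^\perp$, and put $P(d)=\operatorname{proj}_d(X)$. Then $|P(d)|=\|d\|_1\le\sqrt n$. For $x\in P(d)$, let $X(d,x)=(x+\mathbb Rd)\cap X$. Denote the minimizer of $f_r$ on this segment by $z_r(x)$ and the minimum value by $g_r(x)$.

**Theorem 2.1** ([11]; see [2, Theorem 2.1]). *For $f\in\mathscr F_p$, we have $\mathscr E(X(d,x))=\operatorname{conv}\{z_1(x),\dots,z_p(x)\}$.*

The set to be recovered is
$$U(d)=\bigcup_{x\in P(d)}\mathscr E(X(d,x))\supseteq\mathscr E(X).$$

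2.2. **Error measure.** We count the lines that are examined and place no limit on the work done on each line.

**Definition 2.1.** A *method with $N$ lines* receives $d$ and selects at most $N$ points $x\in P(d)$, possibly adaptively and at random. For each of them it learns the restriction of $f$ to $X(d,x)$. It then returns a set $V\subseteq X$. All choices are assumed measurable. Define
$$e_{n,p}(N)=\inf_{\text{methods}}\ \sup_{f\in\mathscr F_p}\ \mathbb E\,|V\triangle U(d)|,$$
where the expectation is over $d\sim\sigma$ and the randomness of the method.

Since an objective may be repeated, $e_{n,p}(N)$ is nondecreasing in $p$.

2.3. **Convex geometry.** We quote three results.

**Theorem 2.2** (Wendel [12]). *Let $K\subset\mathbb R^{n-1}$ be a centrally symmetric convex body. The convex hull of $j\ge1$ independent uniform points of $K$ misses the center with probability $2^{1-j}\sum_{i=0}^{n-2}\binom{j-1}{i}$.*

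This is the probability of fewer than $n-1$ heads in $j-1$ fair coin tosses. Hence the expected number of points needed to capture the center is $2n-1$.

**Theorem 2.3** (Bárány and Larman [8]). *For every convex body $K\subset\mathbb R^{n-1}$ and every $t>0$,*
$$\big|\{y\in K:\ |K\cap(2y-K)|\le t\}\big|\le C|K|^{1-2/n}t^{2/n}.$$

The set $K\cap(2y-K)$ is called a Macbeath region. The statement combines the bound in [8] on the union of small caps with the comparison there between caps and Macbeath regions. For $n=2$ it is immediate.

A nonzero integer vector is *primitive* if its entries have greatest common divisor one.

**Theorem 2.4** (Khinchin's flatness theorem; see [13]). *If the interior of a convex body $W\subset\mathbb R^n$ misses a translate of $\mathbb Z^n$, then some primitive $a$ satisfies $\max_W\langle a,\cdot\rangle-\min_W\langle a,\cdot\rangle\le C$.*

## 3. RECONSTRUCTION ALGORITHMS

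Fix $d$ and a finite set $P\subseteq P(d)$. The first reconstruction uses only the solutions and optimal values of the line searches. The second uses further values on the same lines and always contains $U(d)$.

3.1. **Interpolation.** Suppose that $P=\{x^1,\dots,x^N\}$ has convex hull $P(d)$. For $x\in P(d)$ and each objective $f_r$, proceed as follows.

1. Find the least $\tau=\tau_r(x)$ such that $x\in\operatorname{conv}\{x^j:g_r(x^j)\le\tau\}$.
2. Write $x=\sum_j\mu_jx^j$ as a convex combination of these points, choosing $\mu$ of least norm.
3. Set $\tilde z_r(x)=\sum_j\mu_jz_r(x^j)$, which lies in $X(d,x)$.

The output is
$$\widetilde U(d)=\bigcup_{x\in P(d)}\operatorname{conv}\{\tilde z_1(x),\dots,\tilde z_p(x)\}.$$

**Proposition 3.1.** *If $z\in[z_r(x),\tilde z_r(x)]$, then $x\notin\operatorname{conv}\{x'\in P:g_r(x')<f_r(z)\}$.*

*Proof.* Convexity gives $f_r(z)\le f_r(\tilde z_r(x))\le\tau_r(x)$. The claim follows from the minimality of $\tau_r(x)$. □

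3.2. **Enclosure.** Now let $P$ be any finite subset of $P(d)$, and put $L=\bigcup_{x\in P}X(d,x)$.

**Definition 3.1.** Let $z\in X$ and $e\in\{d,-d\}$. The pair $(z,e)$ is *certified for $f_r$* if there are $w\in L$ and $\alpha>0$ such that
$$2w-z,\quad z+\alpha e\ \in\ \operatorname{conv}\{u\in L:f_r(u)\le f_r(w)\}.$$
The *enclosure* $\widehat U(d)$ is obtained from $X$ by deleting each $z$ for which, for some $e\in\{d,-d\}$, the pair $(z,e)$ is certified for all objectives.

The enclosure depends only on the restriction of $f$ to $L$. In particular, $f$ need not be evaluated at $z$.

**Proposition 3.2.** *If $(z,e)$ is certified for $f_r$, then $z_r(\operatorname{proj}_dz)=z+\beta e$ with $\beta>0$. Consequently, $U(d)\subseteq\widehat U(d)$.*

*Proof.* By convexity,
$$f_r(z)\ge2f_r(w)-f_r(2w-z)\ge f_r(w)\ge f_r(z+\alpha e).$$
Strict convexity gives $f_r(z+\alpha e/2)<f_r(z)$, which proves the first claim. The second follows from Theorem 2.1. □

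Certificates exist whenever enough lines cross a suitable symmetric set. Let $K\subseteq P(d)$ be convex and symmetric about $x$. We say that $P$ *surrounds the center of $K$* if $\operatorname{conv}(P\cap K)$ contains both $x$ and $2x^0-x$ for some $x^0\in P$.

**Proposition 3.3.** *Let $z,y\in X$ with $y=z+\beta e$, where $\beta>0$ and $e\in\{d,-d\}$. Let $M\subseteq X$ be convex and symmetric about $y$, and suppose that $f_r\le f_r\big(\frac{z+2y}3\big)$ on $M$. If $P$ surrounds the center of $\operatorname{proj}_d(M)$, then $(z,e)$ is certified for $f_r$.*

*Proof.* Put $x=\operatorname{proj}_dz$ and $b=(z+2y)/3$. The set $\operatorname{conv}(L\cap M)$ projects onto $\operatorname{conv}(P\cap\operatorname{proj}_dM)$. It therefore contains points $y^1,y^2$ that project to $x$ and $2x^0-x$, respectively. The point $w=(z+y^2)/2\in X$ projects to $x^0$, so $w\in L$. Moreover,
$$b=\tfrac23w+\tfrac13(2y-y^2),\qquad 2y-y^2\in M.$$
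It follows that $f_r(w)\ge f_r(b)$, and thus $f_r\le f_r(w)$ on $L\cap M$. Hence $y^1$ and $y^2=2w-z$ belong to the convex hull in Definition 3.1.

Finally, $f_r(y)\le f_r(b)$ and strict convexity give $f_r(b-te)>f_r(b)$ for all feasible $t>0$. Since $f_r(y^1)\le f_r(b)$, we have $y^1=z+\alpha e$ with $\alpha\ge2\beta/3$. □

## 4. ERROR ANALYSIS

We first analyze the enclosure for random lines and then the interpolation for the grid lines of [2].

4.1. **Random lines.** In this subsection $d\sim\sigma$ and, given $d$, the set $P$ consists of $N$ independent uniform points of $P(d)$.

**Lemma 4.1.** *Fix $d$. Let $K\subseteq P(d)$ be compact, convex, and centrally symmetric, and put $q=|K|/|P(d)|$. Then $P$ fails to surround the center of $K$ with probability at most $2\exp\big(-Nq/(5\cdot4^n)\big)$.*

*Proof.* We may assume that $q>0$. Place the origin at the center of $K$ and draw points in three consecutive stages. First wait until $0$ is in the convex hull of the points that fall in $K$. Next wait for a point $x^0\in K/4$. Then wait until $2x^0$ is in the convex hull of the new points that fall in $2x^0+K/2\subseteq K$. At this time the center is surrounded.

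By Theorem 2.2, the expected number of draws is
$$\frac{(2n-1)+4^{n-1}+(2n-1)2^{n-1}}{q}\le\frac{4^n}q.$$
By Markov's inequality, a block of $\lceil2\cdot4^n/q\rceil\le3\cdot4^n/q$ draws fails with probability at most $1/2$. Disjoint blocks are independent, and adding points preserves success. The failure probability is thus at most $2^{1-Nq/(3\cdot4^n)}$, which implies the claim. □

The first bound rests on the fact that the sublevel sets of one objective have nested Macbeath regions at any fixed point.

**Proposition 4.1.** *For every $f\in\mathscr F_p$,*
$$\mathbb E\,|\widehat U(d)\setminus U(d)|\le104\,n\,(p/N)^{1/n}.$$

*Proof.* Let $J_r(x)$ be the set of points of $X(d,x)$ that are certified for $f_r$ in neither direction, and let $\ell_r(x)$ be its diameter. By Proposition 3.2, $z_r(x)\in J_r(x)$. At a point outside $U(d)$, all certificates have the same direction. Hence every point of $\widehat U(d)\setminus U(d)$ lies in some $J_r(x)$. For any $\varepsilon>0$, we obtain
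$$|\widehat U(d)\setminus U(d)|\le2\int_{P(d)}\max_r\ell_r\,dx\le12\sqrt n\,\varepsilon+2\sum_{r=1}^p\int_{P(d)}(\ell_r-6\varepsilon)_+\,dx. \tag{4.1}$$

Fix $r$. Call $y\in X(d,x)$ *bad* if $J_r(x)$ has points at distance greater than $3\varepsilon$ on both sides of $y$. The last integral in (4.1) is the volume of the bad points.

Fix $y\in X$, extend $f_r$ by $+\infty$ outside $X$, and define the even convex function
$$F(v)=\max\{f_r(y+v),f_r(y-v)\}.$$
The point $y$ can be bad only if $F(\varepsilon d)<\infty$. For such $d$, put
$$M=\{y+v:\ \|v\|\le\varepsilon,\ F(v)\le F(\varepsilon d)\}\subseteq X.$$
Suppose that $y$ is bad. Choose $e=\pm d$ with $f_r(y-\varepsilon e)=F(\varepsilon d)$, and choose $z=y-\beta e\in J_r(x)$ with $\beta>3\varepsilon$. Since $f_r(y)\le F(\varepsilon d)$, convexity gives
$$f_r\big(\tfrac{z+2y}3\big)=f_r\big(y-\tfrac\beta3e\big)\ge F(\varepsilon d)\ge\max_Mf_r.$$
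As $(z,e)$ is not certified, Proposition 3.3 shows that $P$ does not surround the center of $\operatorname{proj}_d(M)$.

To estimate the size of this projection, let
$$u(d)=\sigma\{d':F(\varepsilon d')\le F(\varepsilon d)\}.$$
This is a distribution function evaluated at its own random variable, so $\sigma\{u\le t\}\le t$ for all $t\ge0$. The set $M$ contains the segment $[y,y+\varepsilon d']$ for every $d'$ counted by $u(d)$. Thus $|M|\ge u(d)\kappa_n\varepsilon^n$, where $\kappa_n$ is the volume of the unit ball. Chords of $M$ have length at most $2\varepsilon$, so
$$\frac{|\operatorname{proj}_d(M)|}{|P(d)|}\ge\frac{u(d)\kappa_n\varepsilon^{n-1}}{2\sqrt n}.$$
Lemma 4.1 now gives
$$\Pr(y\text{ is bad})\le\int_0^1 2\exp\Big(-\frac{N\kappa_n\varepsilon^{n-1}t}{10\sqrt n\,4^n}\Big)dt\le\frac{20\sqrt n\,4^n}{N\kappa_n\varepsilon^{n-1}}.$$
Integrate over $y\in X$ and take $\varepsilon=4\big(p/(N\kappa_n)\big)^{1/n}$. The expectation of (4.1) is then at most $52\sqrt n\,\varepsilon$. The result follows from $\kappa_n\ge(2/\sqrt n)^n$. □

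To remove the dependence on $p$, we certify all objectives with a single symmetric set.

**Proposition 4.2.** *For every $p$ and every $f\in\mathscr F_p$,*
$$\mathbb E\,|\widehat U(d)\setminus U(d)|\le CN^{-2/(3n-2)}.$$

*Proof.* Let $\varepsilon>0$. The points outside $U(d)$ that are within $3\sqrt n\,\varepsilon$ of the efficient segment of their own line have volume at most $6n\varepsilon$.

Consider any other $z\in X\setminus U(d)$. Let $e=\pm d$ point from $z$ toward that segment, and put
$$v=\varepsilon e/\|e\|_\infty,\qquad b=z+2v,\qquad y=z+3v.$$
Since $\|v\|\le\sqrt n\,\varepsilon$, both $b$ and $y$ lie between $z$ and the efficient segment. Hence $f(y)\leqq f(b)$. Let $\Phi$ be a facet of the cube $b+[-\varepsilon,\varepsilon]^n$ containing $y$, and set
$$K_{b,\Phi}=\{u\in X\cap\Phi:f(u)\leqq f(b)\},\qquad M=K_{b,\Phi}\cap(2y-K_{b,\Phi}).$$
Because $b=(z+2y)/3$, Proposition 3.3 applies with this $M$ to every objective. Also,
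$$\frac{|\operatorname{proj}_d(M)|}{|P(d)|}=\frac{\|d\|_\infty}{\|d\|_1}|M|\ge\frac{|M|}n.$$
By Lemma 4.1, given $d$, the probability that $z\in\widehat U(d)$ is at most $2\exp(-cN|M|)$.

For each sign of $e$, change variables from $z$ to its translate $b$, and integrate first over the direction. For fixed $b$, the point $y=b+\varepsilon e/\|e\|_\infty$ has density at most $C\varepsilon^{1-n}$ on the boundary of the small cube. Therefore
$$\mathbb E\,|\widehat U(d)\setminus U(d)|\le6n\varepsilon+C\varepsilon^{1-n}\int_X\sum_\Phi\int_{K_{b,\Phi}}\exp\big(-cN|K_{b,\Phi}\cap(2y-K_{b,\Phi})|\big)\,dy\,db.$$
By Theorem 2.3 and $|K_{b,\Phi}|\le(2\varepsilon)^{n-1}$, the innermost integral is at most
$$C|K_{b,\Phi}|^{1-2/n}\int_0^\infty N\exp(-cNt)\,t^{2/n}dt\le C\varepsilon^{n-1}(N\varepsilon^{n-1})^{-2/n}.$$
The total is at most $C\varepsilon+C(N\varepsilon^{n-1})^{-2/n}$. Take $\varepsilon=N^{-2/(3n-2)}$. □

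Together with Proposition 3.2, these estimates give the upper bounds in (1.1) and (1.2).

**Theorem 4.1.** *Let $f\in\mathscr F_p$ and $d\sim\sigma$. The enclosure obtained from $N$ independent uniform points of $P(d)$ always contains $U(d)$, and*
$$\mathbb E\,|\widehat U(d)\setminus U(d)|\le\min\big\{104\,n\,(p/N)^{1/n},\ CN^{-2/(3n-2)}\big\}.$$

4.2. **Grid lines.** For $m\ge2$, let $X^m\subset X$ be the grid of $m^n$ points with spacing $1/(m-1)$, and let $P=\operatorname{proj}_d(X^m)$, as in [2]. The grid contains the vertices of $X$, so $\operatorname{conv}P=P(d)$.

We begin by showing that, at most points, the sublevel set through the point contains a tangent ball. The proof is a contact-set argument of Alexandrov–Bakelman–Pucci type.

**Lemma 4.2.** *Let $h$ be continuous and convex on $X$, and let $0<t<1/2$. Let $G_t$ be the set of points $z$ that lie on the boundary of a closed ball $B\subseteq X$ of radius $t$ on which $h\le h(z)$. Then $|G_t|\ge(1-2t)^n$.*

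*Proof.* The set $G_t$ is compact. Suppose first that $h$ is smooth and strictly convex on $\mathbb R^n$. Put $\nu=\nabla h/\|\nabla h\|$, which is defined near $G_t$. If $z\in G_t$, the corresponding ball has center $\Psi(z)=z-t\nu(z)$. Since $h$ attains its maximum over every ball on the boundary, $\Psi$ maps $G_t$ onto $[t-\frac12,\frac12-t]^n$.

We have $D\nu=(I-\nu\nu^T)\nabla^2h/\|\nabla h\|$. Its eigenvalues are $0$ and those of the form $\nabla^2h/\|\nabla h\|$ on $\nu^\perp$. At points of $G_t$, they lie in $[0,1/t]$, by convexity and the second-order condition for a maximum on a sphere. Thus $0\le\det D\Psi\le1$ on $G_t$, and the area formula proves the claim.

In general, approximate $h$ uniformly on $X$ by smooth strictly convex functions $h_j$. These can be obtained by inf-convolution, mollification, and addition of a small quadratic. By compactness, a point belonging to infinitely many sets $G_t(h_j)$ belongs to $G_t(h)$. Hence $|G_t(h)|\ge\limsup_j|G_t(h_j)|$. □

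The next lemma bounds the set of directions in which the projected grid can miss a cap of such a ball.

**Lemma 4.3.** *Let $\nu\in\mathbb S^{n-1}$ and $0<R\le\Lambda$. Write $a'=\operatorname{proj}_\nu a$ and $s=|\langle d,\nu\rangle|$. The directions $d$ for which some primitive $a\in\mathbb Z^n$ satisfies*
$$|\langle a,d\rangle|\le1/\Lambda,\qquad s^2\|a\|\le1/R,\qquad s\|a'\|\le1/R \tag{4.2}$$
*form a set of $\sigma$-measure at most $CR^{-(n-1)/n}\Lambda^{-1/n}$.*

*Proof.* We first show that, for $H\ge1$ and $\delta>0$, the convex set $Z=\{a:\|a\|\le2H,\ \|a'\|\le\delta\}$ contains at most
$$C\big(1+H\delta(1+\delta)^{n-2}\big) \tag{4.3}$$
primitive vectors. If $\delta\ge1/(4\sqrt n)$, the unit cubes centered at its integer points lie in a cylinder of volume $CH\delta^{n-1}$, which suffices.

Otherwise, assume without loss of generality that $|\nu_1|\ge1/\sqrt n$. A nonzero integer vector $a$ with $a_1=0$ has $\|a'\|\ge1/\sqrt n>2\delta$. Hence the integer points of $Z$ have distinct first coordinates. If they are collinear, at most two are primitive. If they are not, their projection onto some coordinate plane with indices $(1,j)$ is injective and has a noncollinear image. This image lies in a convex set of area at most $CH\delta$, so Pick's formula gives (4.3).

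Now put $t=(R/\Lambda)^{1/n}\le1$. The directions with $s\le t/R$ have measure at most $Ct/R$. For the remaining directions, (4.2) implies $\|a\|\le R/t^2$ and $\|a'\|\le1/t$.

For a fixed $a$, the segments $[0,d]$ with $d$ satisfying (4.2) lie in the unit ball and in the two slabs
$$|\langle a,\cdot\rangle|\le1/\Lambda,\qquad|\langle\nu,\cdot\rangle|\le1/(R\|a'\|).$$
If $a'\ne0$, these slabs cut a parallelogram of area $4/(\Lambda R\|a'\|^2)$ from the plane spanned by $a$ and $\nu$. The measure of these directions is therefore at most
$$\frac C\Lambda\min\Big\{\frac1{\|a\|},\frac1{R\|a'\|^2}\Big\}. \tag{4.4}$$

Group the vectors by the power of two $H$ with $H\le\|a\|<2H$, and by the least integer $j\ge0$ with $\|a'\|\le2^j\sqrt{H/R}$. In each group, (4.4) is at most $C4^{-j}/(\Lambda H)$. By (4.3) and $\|a'\|\le1/t$, the group has at most $C(1+2^jH\sqrt{H/R}\,t^{2-n})$ members. Summing over $j$ and then over the powers of two $H\le R/t^2$ gives
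$$\frac C\Lambda\sum_H\Big(\frac1H+t^{2-n}\sqrt{H/R}\Big)\le\frac{Ct^{1-n}}\Lambda=\frac{Ct}R.$$
Since $t/R=R^{-(n-1)/n}\Lambda^{-1/n}$, the proof is complete. □

We can now bound the interpolation error.

**Theorem 4.2.** *Let $f\in\mathscr F_p$, $d\sim\sigma$, and $P=\operatorname{proj}_d(X^m)$. For every $r$,*
$$\mathbb E\int_{P(d)}\|\tilde z_r(x)-z_r(x)\|\,dx\le\frac Cm.$$
*Consequently, $\mathbb E\,|\widetilde U(d)\triangle U(d)|\le Cp/m$.*

*Proof.* The integral is the volume of $Y_r(d)=\bigcup_x[z_r(x),\tilde z_r(x)]$. Since $\widetilde U(d)\triangle U(d)\subseteq\bigcup_rY_r(d)$, only the first claim needs proof.

Let $\lambda(z)$ be the second smallest of the numbers $\frac12-|z_i|$. Every chord of $X$ through $z$ has length at least $\lambda(z)$. Indeed, one of its two directions does not approach the nearest facet, and a step of length $\lambda(z)$ in that direction is feasible.

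Let $\rho(z)$ be the largest radius, at most $\lambda(z)$, of a ball $B\subseteq X$ with $z\in\partial B$ and $f_r\le f_r(z)$ on $B$. Put $\rho(z)=0$ if there is no such ball. By the definition of $\lambda$ and Lemma 4.2,
$$|\{\lambda<t\}|\le Ct^2,\qquad|\{\rho<t\}|\le Ct. \tag{4.5}$$

Fix $z$ with $\rho=\rho(z)>0$, and write the center of $B$ as $z-\rho\nu$. Suppose that $z\in Y_r(d)$ and $s=|\langle d,\nu\rangle|>0$. Strict convexity gives $f_r<f_r(z)$ on $\operatorname{int}B$. By Proposition 3.1 and separation, there is a unit vector $u\perp d$ such that
$$\langle x'-z,u\rangle<0\quad\text{for all }x'\in P\cap\operatorname{proj}_d(\operatorname{int}B). \tag{4.6}$$
Put $\phi=\|u-\nu\|\in[s,2]$. The cap $\Gamma=\{y\in B:\langle y-z,u\rangle\ge0\}$ has height $\rho\phi^2/2$. It contains a segment of this length parallel to $u$, and an $(n-1)$-dimensional ball of radius $\rho\phi/2$ orthogonal to $u$.

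The convex body $W=\operatorname{conv}\big(\Gamma\cup X(d,\operatorname{proj}_dz)\big)\subseteq X$ has the same projection as $\Gamma$. Its interior therefore projects onto $\operatorname{proj}_d(\operatorname{int}\Gamma)$, and by (4.6) it contains no grid point. Theorem 2.4 gives a primitive $a$ with
$$\lambda|\langle a,d\rangle|\le\frac Cm,\qquad\rho\phi^2|\langle a,u\rangle|\le\frac Cm,\qquad\rho\phi\|\operatorname{proj}_ua\|\le\frac Cm.$$
It follows that $\|a\|\le C/(m\rho\phi^2)$ and
$$\|\operatorname{proj}_\nu a\|\le\|\operatorname{proj}_ua\|+\phi\|a\|\le\frac{C}{m\rho\phi}.$$
Since $s\le\phi$, condition (4.2) holds with $R=m\rho/C$ and $\Lambda=m\lambda/C$. Lemma 4.3 and Hölder's inequality yield
$$\mathbb E\,|Y_r(d)|\le\frac Cm\int_X\rho^{-\frac{n-1}n}\lambda^{-\frac1n}\le\frac Cm\Big(\int_X\rho^{-\frac{3n-3}{3n-2}}\Big)^{\frac{3n-2}{3n}}\Big(\int_X\lambda^{-\frac32}\Big)^{\frac2{3n}}.$$
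By (4.5), both integrals are at most $C$. □

4.3. **Intersection.** The analysis in [2] stops before the sets for different directions are intersected. Volume errors pass through this step directly.

**Corollary 4.1.** *Let $d^1,\dots,d^k$ each have distribution $\sigma$, not necessarily independently, and put $E=\bigcap_iU(d^i)$. For the grid lines,*
$$\mathbb E\,\Big|E\,\triangle\bigcap_i\widetilde U(d^i)\Big|\le\frac{Ckp}m.$$
*For $N$ random lines per direction, the set $\widehat E=\bigcap_i\widehat U(d^i)$ satisfies $\mathscr E(X)\subseteq E\subseteq\widehat E$, and $\mathbb E\,|\widehat E\setminus E|$ is at most $k$ times the bound in Theorem 4.1.*

*Proof.* The symmetric difference of two intersections lies in the union of the termwise symmetric differences. Apply Theorems 4.1 and 4.2. □

A uniformly random rotation of any fixed list of directions meets the hypothesis. The corollary concerns the error from using finitely many lines. It does not estimate the difference between $E$ and $\mathscr E(X)$.

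## 5. WORST-CASE EXAMPLES

5.1. **Two obstructions.** The following examples explain the choice of error measure.

**Example 5.1.** Fix $d$, a finite set $P\subseteq P(d)$, and $\delta>0$. Take a unit vector $u\perp d$. Choose a smooth function $\chi$ on $\mathbb R$ that vanishes at $\langle u,x\rangle$ for all $x\in P$, such that $\chi(\langle u,z\rangle)=1$ outside a subset of $X$ of volume at most $\delta$. For large $A$, the functions
$$h^\pm(z)=A\langle u,z\rangle^2+\|z\|^2\pm2\sqrt n\,\chi(\langle u,z\rangle)\langle d,z\rangle$$
have positive definite Hessians on $X$. They agree on the selected lines, and their derivatives along $d$ have opposite signs wherever $\chi=1$. Thus $|U(d)|=0$ for $(h^+,h^+)$, while $|U(d)|\ge1-\delta$ for $(h^+,h^-)$. The selected lines cannot distinguish these problems.

**Example 5.2.** Fix $m$, and let every objective equal the smooth strongly convex function
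$$h_j(z)=(1+z_1)^{j+1}(1+z_2)^{-j}+3^{-j}\|z\|^2.$$
Its derivative along $d$ is a positive multiple of $q_d(z)+O(1/j)$, uniformly on $X$, where $q_d(z)=(1+z_2)d_1-(1+z_1)d_2$. The function $q_d$ is constant on lines parallel to $d$. For almost every $d$ it is nonzero on $X^m$, so for large $j$ all line searches end on $\partial X$.

For $d$ near $(1,1,0,\dots,0)/\sqrt2$, however, $q_d$ takes both signs on $[-\frac14,\frac14]^n$. Hence $U(d)$ meets this smaller cube for large $j$. By Fatou's lemma, the expected Hausdorff distance between $U(d)$ and the union of the computed efficient sets is at least $c$ for large $j$, with $c$ independent of $m$.

5.2. **Lower bounds.** We place independent bits in thin cells, so that many bits affect $U(d)$ while each line reveals few of them. Two constructions are treated together. Case (a) has two objectives, and case (b), for $n\ge3$, has many.

We choose small constants $\gamma$ and $\eta$ and a large constant $A$, in this order and depending only on $n$. The constants in the proofs of Propositions 5.1 and 5.2 do not depend on these choices. We then take $\varepsilon$ sufficiently small. Write $z=(y,t)\in\mathbb R^{n-1}\times\mathbb R$.

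- In case (a), let $\theta=1$, and let $\Omega$ consist of one unit vector of $\mathbb R^{n-1}$.
- In case (b), let $\theta=\sqrt\varepsilon$, and let $\Omega$ be a maximal $A\theta$-separated subset of $\mathbb S^{n-2}$.

For each $\omega\in\Omega$, tile $\mathbb R^{n-1}$ by translates of a box with side $\varepsilon$ along $\omega$ and all other sides $\varepsilon\theta$. Keep the boxes $B=(\omega,b)$ whose center $b$ satisfies $\|b\|\le1/8$. Let $\xi$ be the affine coordinates that map $B$ onto $[-\frac12,\frac12]^{n-1}$, with $\xi_1=\langle y-b,\omega\rangle/\varepsilon$. Define
$$\psi_B(y)=\begin{cases}\langle\omega,y\rangle&\text{in case (a)},\\ \|y-b+\varepsilon\omega\|&\text{in case (b)},\end{cases}\qquad Q_B(y,t)=\frac{t+\frac12\|y\|^2+\psi_B(y)}{\varepsilon^2}.$$
For each integer $l$ with $|l|\le\varepsilon^{-2}/4$, the *cell* $(B,l)$ is the set where $y\in B$ and $|Q_B-l|\le1/2$. It lies in the interior of $X$. Assign to it a bit $\zeta_{B,l}\in\{0,1\}$.

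Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(-\frac12,\frac12)$ and with $\chi=1$ on $[-\frac14,\frac14]$. Put
$$\beta_B(y)=\xi_1\prod_i\chi(\xi_i),\qquad G_B(q)=\sum_l\zeta_{B,l}\,\chi(q-l),\qquad h_B=e^{Q_B}\beta_B\,G_B(Q_B).$$
Both problems include the objective $f_0(z)=t+\|z\|^2/(10\sqrt n)$. In case (a), $Q_B=Q$ does not depend on $B$, and the second objective is $e^Q+\gamma\sum_Bh_B$. In case (b), each box contributes its own objective $e^{Q_B}+\gamma h_B$.

In either case, denote the objective containing $h_B$ by $f_B$. A bit affects the objectives only inside its own cell.

**Proposition 5.1.** *If $\gamma$ is small enough, all objectives are continuous and strictly convex for every choice of bits.*

*Proof.* On $B$ we have
$$\|\nabla\psi_B-\omega\|\le C\theta\|\xi\|. \tag{5.1}$$
In case (a) the left side is zero. In case (b), the vector $y-b+\varepsilon\omega$ has component $\varepsilon(1+\xi_1)\ge\varepsilon/2$ along $\omega$ and an orthogonal component of norm at most $\varepsilon\theta\|\xi\|$. This proves (5.1), and also gives $\varepsilon/2\le\psi_B\le2\varepsilon$.

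Let dots denote derivatives along a vector $(u,u_0)\in\mathbb R^{n-1}\times\mathbb R$. We claim that $\ddot Q_B\ge c\|\dot\xi\|^2$ on $B\times\mathbb R$. In case (a), $\ddot Q_B=\|\dot\xi\|^2$. In case (b),
$$\varepsilon^2\ddot Q_B\ge\|u\|^2+\frac{\|\operatorname{proj}_{\nabla\psi_B}u\|^2}{2\theta^2},\qquad\varepsilon^2\|\dot\xi\|^2\le\|u\|^2+\frac{\|\operatorname{proj}_\omega u\|^2}{\theta^2},$$
and the two projections differ by at most $C\theta\|u\|$ by (5.1). This proves the claim.

By the chain rule,
$$|\ddot h_B|\le Ce^{Q_B}\big(\ddot Q_B+\dot Q_B^2+\|\dot\xi\|^2\big)\le Ce^{Q_B}\big(\ddot Q_B+\dot Q_B^2\big).$$
The right side is $C$ times the second derivative of $e^{Q_B}$. Since $h_B$ is supported in the interior of $B\times\mathbb R$, the function $f_B-\frac12e^{Q_B}$ is locally convex, and hence convex, for small $\gamma$. Finally, $e^{Q_B}$ is strictly convex, because on each line $Q_B$ is either strictly convex or a nonconstant affine function. The assertion for $f_0$ is clear. □

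Consider directions $d=v/\|v\|$ with $v=(w,-1)$ and $w\ne0$, and write $\hat w=w/\|w\|$. Put
$$T_\omega(y)=\langle y+\omega,w\rangle-1.$$
Call a box $B=(\omega,b)$, and each of its cells, *active* for $d$ if
$$\|\hat w-\omega\|\le\eta\theta,\qquad-\gamma\varepsilon/8\le T_\omega(b)\le-\gamma\varepsilon/16. \tag{5.2}$$
These conditions imply $\frac34\le\|w\|\le2$ and $\langle w,\omega\rangle\ge\frac12$. For a given $d$, all active boxes have the same $\omega$, so active cells have disjoint interiors.

The *core* of a cell is its subset where $\|\xi\|_\infty<\eta$ and $|Q_B-l|<1/4$. Every core has volume
$$V_0=\tfrac12(2\eta)^{n-1}\varepsilon^{n+1}\theta^{n-2}.$$

**Proposition 5.2.** *For suitable $\eta$ and $A$, the core of an active cell is contained in $U(d)$ if its bit is $1$, and is disjoint from $U(d)$ if its bit is $0$.*

*Proof.* For any box $B$, put $D_B(y)=\langle y+\nabla\psi_B(y),w\rangle-1=\varepsilon^2\partial_vQ_B$. On $B\times\mathbb R$,
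$$\varepsilon^2e^{-Q_B}\partial_vf_B=\big(1+\gamma\beta_B(G_B+G_B')\big)D_B+\gamma\varepsilon^2G_B\langle\nabla\beta_B,w\rangle, \tag{5.3}$$
where $G_B$ and $G_B'$ are evaluated at $Q_B$. We take $\gamma$ small enough that the coefficient of $D_B$ lies in $[\frac12,\frac32]$.

Suppose that $B$ is active. In case (a), $D_B=T_\omega$. In case (b),
$$D_B-T_\omega=\tfrac12\|w\|\big(\|\omega-\hat w\|^2-\|\nabla\psi_B-\hat w\|^2\big).$$
Together with (5.1) and (5.2), this shows in both cases that
$$|D_B(y)-T_\omega(b)|\le C\varepsilon(\eta+\|\xi\|)\quad\text{on }B. \tag{5.4}$$
For small $\eta$, it follows that $-\gamma\varepsilon/4\le D_B<0$ on the core. If the bit is $0$, then (5.3) equals $D_B<0$ there. If the bit is $1$, then $G_B=1$ and $\nabla\beta_B=\omega/\varepsilon$, so (5.3) is at least $-3\gamma\varepsilon/8+\gamma\varepsilon/2>0$.

By Theorem 2.1, it remains to show that every other objective strictly decreases along $v$ at points of the core. For $f_0$ the derivative is at most $-1+\sqrt5/10$, which settles case (a).

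In case (b), for small $\eta$ and $(y,t)$ in the core,
$$S(y):=\langle y,w\rangle+\|w\|-1=T_\omega(y)+\tfrac12\|w\|\|\omega-\hat w\|^2<0.$$
Let $B'=(\omega',b')$ be another box. If $y\notin B'$, then $f_{B'}=e^{Q_{B'}}$ near the point. Since $\psi_{B'}$ is $1$-Lipschitz, the one-sided derivative of $\varepsilon^2Q_{B'}$ along $v$ is at most $S(y)<0$.

If $y\in B'$, then $\omega'\ne\omega$, so $\alpha:=\|\hat w-\omega'\|\ge(A-1)\theta$. For large $A$, (5.1) gives $\|\nabla\psi_{B'}-\hat w\|\ge\alpha/2$. Hence
$$D_{B'}=S-\tfrac12\|w\|\|\nabla\psi_{B'}-\hat w\|^2\le-\alpha^2/16.$$
The side lengths of $B'$ give $\varepsilon^2|\langle\nabla\beta_{B'},w\rangle|\le C(\theta^2+\alpha\theta)$. Thus (5.3), applied to $B'$, is at most $-\alpha^2/32+C(\theta^2+\alpha\theta)$. This is negative for large $A$. □

Although a line may cross many cells, few of them are active.

**Proposition 5.3.** *Every line parallel to $d$ meets at most $C$ active cells.*

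*Proof.* Parametrize the line as $z+sv$. On active boxes $|T_\omega|\le C\varepsilon$, while $\partial_vT_\omega=\|w\|^2\ge\frac12$. The relevant parameters $s$ thus lie in an interval of length $C\varepsilon$. On this interval, $y$ moves by at most $C\varepsilon$ along $\omega$ and, by (5.2), by at most $C\varepsilon\theta$ orthogonally to $\omega$. It therefore meets at most $C$ active boxes.

Within each such box, (5.2) and (5.4) give $|\partial_vQ_B|\le C/\varepsilon$. Hence $Q_B$ varies by at most $C$, and at most $C$ indices $l$ occur. □

We now obtain the lower bounds in (1.1) and (1.2).

**Theorem 5.1.** *For $N\ge1$ and $p\ge2$, we have $e_{n,p}(N)\ge cN^{-1/n}$. If $p\ge CN^{4/3}$, then $e_{n,p}(N)\ge cN^{-2/(3n-2)}$.*

*Proof.* Choose the bits independently and uniformly. Let $J(d)$ be the number of active cells, with $J(d)=0$ for directions not of the form above. Fix a method, a direction, the random choices of the method, and the inactive bits.

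Whenever the method selects a line, reveal the bits of all active cells that meet it. These bits determine the restriction of $f$ to the line. By Proposition 5.3, at most $CN$ bits are revealed. Conditional on the revealed information, the output $V$ is fixed and the other active bits remain uniform. By Proposition 5.2, the core of each unrevealed active cell contributes $V_0/2$ to the expected error. Averaging over everything that was fixed, we get
$$\mathbb E\,|V\triangle U(d)|\ge\frac{V_0}2\Big(\int J\,d\sigma-CN\Big). \tag{5.5}$$

The set $\Omega$ has on the order of $\theta^{2-n}$ elements. For each element there are on the order of $\varepsilon^{1-n}\theta^{2-n}$ boxes, and each box has on the order of $\varepsilon^{-2}$ cells. In polar coordinates, (5.2) defines a set of vectors $w$ of volume at least $c\varepsilon\theta^{n-2}$. On $\|w\|\le2$, the density of $\sigma$ in the coordinate $w$ is bounded below. Therefore
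$$\int J\,d\sigma\ge c\,\varepsilon^{-n}\theta^{2-n}.$$

Take $\varepsilon=c_0N^{-1/n}$ in case (a) and $\varepsilon=c_0N^{-2/(3n-2)}$ in case (b), with $c_0$ small. Then (5.5) is at least $cV_0\varepsilon^{-n}\theta^{2-n}\ge c\varepsilon$. Some fixed choice of bits, and hence one problem independent of $d$, has at least this expected error.

Case (a) proves the first claim, and also the second when $n=2$. Case (b) uses at most $C\varepsilon^{-(2n-3)}\le CN^{4/3}$ objectives and proves the second claim for $n\ge3$. □

## 6. CONCLUSION

For a random direction and the expected volume error, strict convexity and continuity suffice to fix the number of lines in advance. The optimal error is of order $N^{-1/n}$ for fixed $p\ge2$ and of order $N^{-2/(3n-2)}$ for unrestricted $p$. With interpolation, the grid of [2] is optimal up to a constant for fixed $p\ge2$, even among adaptive choices of $m^n$ lines. For $n\ge3$, no method with that many lines achieves error $C/m$ uniformly in $p$.

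These results count lines, and they do not bound the arithmetic cost of either reconstruction. The exact dependence on $p$ between the two regimes remains open. The problems in Theorem 5.1 are also very badly conditioned, so it is natural to ask how the optimal error improves under a bound on the condition number.
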